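# Re-Using Privacy Budget Under Arbitrary Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Du and Dwork showed that an adaptive data analysis can spend the same privacy budget on every block of attributes without overfitting, provided that distant blocks are essentially independent. We ask what re-use costs when no such assumption holds. For every data distribution, we prove that an $\varepsilon$-differentially private interaction with each block lets the analyst overfit by at most $\tilde O(\varepsilon/\sqrt p+1/\sqrt n)$, plus a constant times the overfitting that would result from publishing a random $p$-fraction of every individual's other blocks. Thus one composes over $1/p$ blocks, however many there are. The theorem applies when every block is determined by distant ones, and when a public label depends arbitrarily on the whole record. At constant accuracy, the resulting sample complexity is optimal up to logarithmic factors among all mechanisms.

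## 1 Introduction

Differential privacy keeps adaptive data analysis statistically valid. By the transfer theorems of [1, 5, 10], answers that are accurate on the sample and $\varepsilon$-differentially private are accurate on the population, up to an additional error of about $\varepsilon$. If each record has $m$ blocks of attributes and each block receives budget $\varepsilon$, composition raises this error to about $\varepsilon\sqrt m$. In a genome-wide study $m$ is very large.

Du and Dwork [3] removed the factor $\sqrt m$ in three data models: independent blocks, 1-dependent blocks, and attributes whose probability of being dependent decays exponentially with distance. Their proofs resample the distant part of each record, which is harmless because it says nothing about the block under study.

This fails in many natural situations. Ancestry ties all chromosomes together. A disease label caused by many loci makes independent chromosomes dependent among the cases. In a record with global redundancy, the distant blocks may determine a given block exactly. We therefore ask: *for an arbitrary distribution, over how many blocks must one compose?*

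The answer is given by a thought experiment with no privacy and no interaction in it. For each individual, publish a random $p$-fraction of the blocks, which we call a *panel*, and see how far an analyst holding the panels can overfit.

**Theorem 1 (Informal).** *Suppose that panels of rate $p$, drawn from the other blocks, allow overfitting by at most $\sigma$ on block $i$. Then separate $(\varepsilon,\delta)$-differentially private interactions with all blocks, interleaved in any way, allow overfitting on block $i$ by at most $\tilde O(\varepsilon/\sqrt p+1/\sqrt n)+O(\sigma)$, for negligible $\delta$.*

Independent blocks correspond to $p=1$ and $\sigma=0$. At the other extreme, $p\approx1/m$ corresponds to ordinary composition. The hypothesis is much weaker than approximate independence: a panel may carry $o(\log n)$ bits about the block and still give $\sigma=o(1)$.

For intuition, an $\varepsilon$-private view of a value retains an $O(\varepsilon^2)$ fraction of the information in it [4]. Independent noisy channels can then be compared with erasure channels, as in the work of Samorodnitsky [17] and Polyanskiy and Wu [16]. That comparison motivates our theorem, but two things keep it from applying. Our mechanisms are interactive and interleaved. They also aggregate over individuals, so the transcript cannot be simulated from the panels: a noisy column sum says far more about the sample mean than a small fraction of the column does.

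We instead work with one individual at a time. By extrapolating a polynomial, we estimate from her panel alone how her record changes the probability of any event in the transcript. If the analyst overfits, her record makes the final query noticeably more likely to accept her own block. Yet a typical individual has an effect of only about $1/\sqrt n$ on whether the query accepts any fixed value. So her panel distinguishes her block from those of other people, and this is enough to overfit from panels.

**Theorem 2 (Informal).** *If the blocks are $t$-wise independent, re-use costs $\tilde O(\varepsilon\sqrt{m/t}+2^{-t}+1/\sqrt n)$. If each block is independent of the others given a hidden variable with $K$ values, and a public label with $L$ values depends arbitrarily on the record, re-use costs $\tilde O(\varepsilon+L\sqrt{K/n})$.*

In Section 6 we show that the panel term and the dependence on $p$ are both necessary, as is a factor $\sqrt{\log n}$ hidden in Theorem 1. The appendix gives a less explicit criterion that is necessary as well as sufficient for every distribution, up to logarithmic factors in $\varepsilon$ at constant accuracy.

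Apart from [3], the closest work we know is that of Ghazi, Kumar, Manurangsi and Steinke [8]. They study per-attribute differential privacy and bound its information leakage when groups of attributes are independent. Our mechanisms satisfy their definition, but Theorem 1 is false under that definition alone (Remark 20). Kontorovich, Sadigurschi and Stemmer [12] treat dependence between individuals, whereas our individuals are independent. For $t$-wise independent blocks we know of no earlier transfer theorem that improves on composition over all $m$ blocks.

## 2 Preliminaries

An individual is a record $X=(B_1,\dots,B_m,Y)\sim D$, consisting of $m$ blocks and a label, which may be constant. The distribution $D$ is arbitrary, so blocks may even share attributes. The sample is $S=(X_1,\dots,X_n)\sim D^n$, with $n\ge2$. All domains and message spaces are finite, and interactions have bounded length.

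A linear query is a function $q$ from records to $[0,1]$, with sample mean $q(S)$ and population mean $q(D)$. Answers lie in $[0,1]$. A mechanism is *$(\alpha,\beta)$-sample accurate* if, for every analyst, all answers are within $\alpha$ of the sample means with probability at least $1-\beta$. *Distributional accuracy* is defined in the same way with population means.

We formalize budget re-use as in the chromosome-by-chromosome example of [3].

**Definition 3.** A *blockwise $(\varepsilon,\delta)$-DP mechanism* consists of interactive mechanisms $\mathcal M_1,\dots,\mathcal M_m$ with independent coins. Mechanism $\mathcal M_j$ holds the $j$th block and the label of every individual. For each fixed vector of labels, it is $(\varepsilon,\delta)$-differentially private, against every adversary, with respect to changing one individual's block. The analyst may interleave messages to the $\mathcal M_j$ adaptively. We write $\Pi$ for the full transcript.

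The labels are not protected and may be published. We assume $0<\varepsilon\le1$, except where the appendix composes mechanisms.

A *target* $U$ is any function of the record, such as $B_i$ or $(B_i,Y)$. Its law is $D_U$, and its value for individual $r$ is $U_r$. Let $R$ be uniform in $[n]$ and independent of $(S,\Pi)$.

**Definition 4.** Let $Q_\pi$ be the law of $U_R$ given $\Pi=\pi$. The *overfitting* on $U$ is
$$\operatorname{Over}_U(\pi)=d_{TV}(Q_\pi,D_U)=\max_q\big|\mathbb E[q(S)\mid\Pi=\pi]-q(D)\big|,$$
where $q$ ranges over linear queries that depend only on $U$.

**Definition 5.** Let $V$ be jointly distributed with $U$, and let $V_1,\dots,V_N$ be independent copies of $V$. The *exposure* of $U$ by $V$ is
$$\sigma_N(U\mid V)=\mathbb E\; d_{TV}\Big(\frac1N\sum_{r=1}^N D_{U\mid V=V_r},\;D_U\Big).$$

This is the expected overfitting when $V$ is published for each of $N$ individuals. In information theory it is the soft-covering error of a random codebook [2, 21]. Put $g(u,v)=\Pr[u,v]/(\Pr[u]\Pr[v])$, and let $U'\sim D_U$ be independent of everything else. Then
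$$\sigma_N(U\mid V)=\frac1{2N}\,\mathbb E\Big|\sum_{r=1}^N\big(g(U',V_r)-1\big)\Big|.\tag{1}$$

**Definition 6.** For a *window* $W\subseteq[m]$ and $p\in(0,1]$, let $J$ contain each $j\notin W$ independently with probability $p$, independently of $X$. The *panel* is $V_{W,p}=(Y,J,(B_j)_{j\in J})$.

The window holds blocks, such as the target itself, that we prefer to pay for by ordinary composition.

### 2.1 Tools

We use three published results.

**Posterior accuracy** (Jung et al. [10, Section 3.1]). If a mechanism is $(\alpha,\beta)$-sample accurate, then its answers $a_s$ to the queries $q_s$ satisfy, for every $c>0$,
$$\Pr\Big[\max_s\big|a_s-\mathbb E[q_s(S)\mid\Pi]\big|>\alpha+c\Big]\le\beta/c.$$

**Reduction to randomized response** (Lyu [14] and Vadhan and Zhang [20], extending [11, 19]). Call an interactive mechanism with its input fixed a *system*. Suppose systems $\mathcal S_0,\mathcal S_1$ are $(\varepsilon,\delta)$-indistinguishable to every adversary. Then there are systems $\mathcal E_0,\mathcal E_1,\mathcal T_0,\mathcal T_1$ such that, for $s\in\{0,1\}$, $\mathcal S_s$ behaves as the mixture
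$$\delta\,\mathcal E_s+(1-\delta)\,\frac{e^\varepsilon\mathcal T_s+\mathcal T_{1-s}}{e^\varepsilon+1}.\tag{2}$$

**Hypercontractivity** (Bonami; see [15, Chapter 9]). For $\Gamma:\{\pm1\}^m\to\mathbb R$ and $\ell\ge1$,
$$\sum_{A\subseteq[m]}\ell^{-|A|}\hat\Gamma(A)^2\le\|\Gamma\|_{1+1/\ell}^2.$$

We also record some standard soft-covering estimates. Information is measured in nats.

**Lemma 7.** *The exposure $\sigma_N=\sigma_N(U\mid V)$ satisfies:*

1. $\sigma_N\le\sigma_1$.
2. $\sigma_N\le\frac1{2\sqrt N}\sum_u\big(\mathbb E\,\Pr[U=u\mid V]^2\big)^{1/2}$.
3. $\sigma_N\le 2I(U;V)/\ln N+\frac12N^{-1/4}$ *for $N\ge2$.*

*Proof.* The first part is convexity. The second bounds the mean absolute deviation at each $u$ by the standard deviation.

For the third, let $a=\sqrt N$ and split $g=\min(g,a)+(g-a)_+$ in (1). For each $u$ the first summand has variance at most $a$, so $\sigma_N\le\frac12\sqrt{a/N}+\mathbb E(g(U',V)-a)_+$. Finally, $(g-a)_+\ln a\le g\ln g-g+1$, and the right side has expectation $I(U;V)$. ∎

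## 3 Arbitrary Dependence

We prove three lemmas and then the main theorem. For a set $F$ of transcripts and a record $x$ in the support of $D$, write
$$P_F(x)=\Pr[\Pi\in F\mid X_R=x].$$

The first lemma says that $P_F(x)$ can be estimated from a panel of $x$, with an error that is nearly proportional to $P_F(x)$. The estimator depends on $D$ and is used only in the analysis.

**Lemma 8.** *Fix a blockwise $(\varepsilon,\delta)$-DP mechanism, an analyst, a window $W$, and a set $F$ of transcripts. Let $\theta=e^\varepsilon-1$, $\ell\ge1$ and $\rho\in(0,1]$, and suppose*
$$\lambda:=\theta^2\ell\Big(|W|+\frac{1-\rho}{\rho}\Big)\le1.$$
*There are functions $\tilde P$ of the record and $\hat P$ of the panel such that, for every $x$, we have $\tilde P(x)\in[0,1]$, $|\tilde P(x)-P_F(x)|\le m\delta$, and*
$$\mathbb E\big[(\hat P(V_{W,\rho})-\tilde P(x))^2\mid X=x\big]\le e\lambda\,\tilde P(x)^{2\ell/(\ell+1)}.$$

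*Proof.* Write $x=(x_1,\dots,x_m,y)$ and fix a default value $o_j$ for each block. For the moment, also fix $R$, the other $n-1$ records, and $y$.

*Removing $\delta$.* Let $\mathcal M_j^b$ be the system obtained when individual $R$ has value $b$ in block $j$. Apply (2) with $\mathcal S_0=\mathcal M_j^{o_j}$ and $\mathcal S_1=\mathcal M_j^b$. Let $\tilde{\mathcal M}_j^b$ be the mixture for $\mathcal S_1$ with $\mathcal E_1$ replaced by $\mathcal E_0$. It can be coupled to behave as $\mathcal M_j^b$ except with probability $\delta$.

The *likelihood* $\Lambda(h)$ of a system is the probability that it gives the responses in the history $h$ when fed the messages in $h$. Likelihoods are exactly the nonnegative functions with $\Lambda(\emptyset)=1$ and $\sum_a\Lambda(h,q,a)=\Lambda(h)$ for all $h$ and $q$. Let $\Lambda_j^\circ$ and $\Lambda_j^b$ be the likelihoods of $\mathcal M_j^{o_j}$ and $\tilde{\mathcal M}_j^b$. Comparing mixture weights gives
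$$|\Lambda_j^\circ-\Lambda_j^b|\le\theta\,\Lambda_j^b.\tag{3}$$

*A bounded polynomial.* When the analyst interacts with $m$ independent systems, the probability of a transcript $\pi$ is a product. One factor, $\Lambda_0(\pi)$, depends only on the analyst. The others are the likelihoods of the $m$ systems on their parts of $\pi$. For $z\in\mathbb R^m$ define
$$G_x(z)=\mathbb E\sum_{\pi\in F}\Lambda_0(\pi)\prod_{j=1}^m\Big((1-z_j)\Lambda_j^{x_j}(\pi)+z_j\Lambda_j^\circ(\pi)\Big),$$
where the expectation is over $R$ and the other records, whose law does not depend on $x$. This multilinear polynomial has three properties.

- The value $\tilde P(x):=G_x(0)$ is within $m\delta$ of $P_F(x)$, by the coupling.
- If $z_j=1$, then $G_x(z)$ does not depend on $x_j$.
- If $|z_j|\le1/\theta$ for all $j$, then $G_x(z)\in[0,1]$. Indeed, each factor is nonnegative by (3) and satisfies the linear constraints on likelihoods. It is therefore the likelihood of some system, and $G_x(z)$ is a probability.

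Let $\Gamma(\omega)=G_x(\omega/\theta)$ for $\omega\in\{\pm1\}^m$. Then $0\le\Gamma\le1$, the mean of $\Gamma$ is $\tilde P(x)$, and
$$G_x(z)=\sum_A\hat\Gamma(A)\,\theta^{|A|}\prod_{j\in A}z_j.$$
Since $\Gamma^{1+1/\ell}\le\Gamma$, hypercontractivity gives
$$\sum_A\ell^{-|A|}\hat\Gamma(A)^2\le\tilde P(x)^{2\ell/(\ell+1)}.\tag{4}$$

*The estimator.* Put $z_j=1-1/\rho$ for $j\in J$ and $z_j=1$ otherwise, and let $\hat P=G_x(z)$. By the second property, $\hat P$ is a function of the panel. The coordinates $z_j$ with $j\notin W$ are independent, with mean $0$ and variance $v=(1-\rho)/\rho$. Hence
$$\mathbb E(\hat P-\tilde P(x))^2=\sum_{A\subseteq[m]\setminus W}(v\theta^2)^{|A|}\Bigg(\sum_{\substack{A'\subseteq W\\A\cup A'\ne\emptyset}}\theta^{|A'|}\hat\Gamma(A\cup A')\Bigg)^2.$$
By Cauchy–Schwarz, the term indexed by $A$ is at most
$$\Bigg[(v\theta^2\ell)^{|A|}\sum_{\substack{A'\subseteq W\\A\cup A'\ne\emptyset}}(\theta^2\ell)^{|A'|}\Bigg]\sum_{A'\subseteq W}\ell^{-|A\cup A'|}\hat\Gamma(A\cup A')^2.$$
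The bracket is at most $e^\lambda-1$ when $A=\emptyset$, and at most $\lambda e^\lambda$ otherwise. Both are at most $e\lambda$. Summing over $A$ and applying (4) finishes the proof. ∎

The second lemma says that a test which rarely accepts unrelated pairs $(u,v)$ cannot often accept true pairs, unless the exposure is large.

**Lemma 9.** *Let $\psi(u,v)\in[0,2]$ satisfy $(N-1)\,\mathbb E\,\psi(u,V)^2\le12$ for every $u$. Then*
$$\mathbb E\,\psi(U,V)\le\mathbb E\,\psi(U',V)+23\,\sigma_N(U\mid V).$$

*Proof.* Fix $u$, and let $Z_r=g(u,V_r)-1$ and $\psi_r=\psi(u,V_r)$. The $Z_r$ are independent with mean zero. Symmetrization and Khintchine's inequality give $\mathbb E\|Z\|_2\le2\sqrt2\,\mathbb E|\sum_rZ_r|$. By Cauchy–Schwarz and $\psi_r\le2$,
$$\|Z\|_2\ge\sum_r|Z_r|\,\psi_r\Big(4+\sum_{s\ne r}\psi_s^2\Big)^{-1/2}.$$
The last factor is independent of $V_r$, and has mean at least $1/4$ by Jensen's inequality. Therefore
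$$\mathbb E[Z_1\psi_1]\le\frac{8\sqrt2}{N}\,\mathbb E\Big|\sum_rZ_r\Big|.$$
Average over $u\sim D_U$. The left side becomes $\mathbb E\psi(U,V)-\mathbb E\psi(U',V)$. By (1), the right side becomes $16\sqrt2\,\sigma_N\le23\sigma_N$. ∎

The third lemma passes from one individual to the whole sample. It makes no use of privacy.

**Lemma 10.** *Let $F$ be a set of transcripts with probability $\phi>0$. Let $\ell\ge\ln(e/\phi)$ and $N=\lceil n/\ell\rceil$. For each value $u$ of the target, define*
$$F_u=\{\pi\in F:Q_\pi(u)>D_U(u)\},\qquad f_u(x)=\min\{2,\;P_{F_u}(x)/\phi\}.$$
*Let $V$ be jointly distributed with $X\sim D$. Suppose there are estimates $\hat f_u(V)\in[0,2]$, possibly using fresh coins, such that*
$$\Pr\big[|\hat f_u(V)-f_u(x)|>\Delta\mid X=x\big]\le1/n\quad\text{for all }u,x.$$
*Then*
$$\mathbb E[\operatorname{Over}_U(\Pi)\mid\Pi\in F]\le2\Delta+23\,\sigma_N(U\mid V)+8\sqrt{\ell/n}.$$

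*Proof.* We may assume $\ell\le n$. Let $\bar f_u=\Pr[\Pi\in F_u]/\phi\le1$. By the definitions of $Q_\pi$ and total variation distance,
$$\mathbb E[\operatorname{Over}_U(\Pi)\mid\Pi\in F]=\frac{\Pr[\Pi\in F_{U_R}]-\Pr[\Pi\in F_{U'}]}{\phi}=\mathbb E\big[P_{F_U}(X)/\phi-\bar f_U\big].\tag{5}$$

We first show that a typical individual has little effect on a fixed event. This is the entropy argument for Chang's inequality [9]. Let $F'\subseteq F$ have probability $\phi'>0$. Conditioned on $\Pi\in F'$, the sample has relative entropy at most $\ln(1/\phi')$ from $D^n$. By superadditivity and convexity, $X_R$ then has relative entropy at most $\ln(1/\phi')/n$ from $D$. Its density with respect to $D$ is $P_{F'}/\phi'$.

Relative entropy dominates the squared $L^2$ distance between square roots of densities, and $s\ln(e/s)$ is increasing on $(0,1]$. So
$$\mathbb E\Big(\sqrt{P_{F'}(X)}-\sqrt{\phi'}\Big)^2\le\frac{\phi'\ln(1/\phi')}{n}\le\frac{\phi\ell}{n}.\tag{6}$$
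The outer inequality is trivial if $\phi'=0$.

Apply (6) to $F'=F_u$. Truncation at 2 only moves $P_{F_u}/\phi$ toward $\bar f_u$, and $(\sqrt{f_u}+\sqrt{\bar f_u})^2\le6$. Thus, for every fixed $u$,
$$\mathbb E(f_u(X)-\bar f_u)^2\le6\ell/n.\tag{7}$$
Next apply (6) to $F'=F$. Since $P_{F_u}\le P_F$ and $(s-2)_+\le2(\sqrt s-1)^2$,
$$\mathbb E\big[P_{F_U}(X)/\phi-f_U(X)\big]\le2\ell/n.\tag{8}$$

Define $\psi(u,v)=\mathbb E(\hat f_u(v)-\bar f_u-\Delta)_+$, averaging over the estimator's coins. By Jensen's inequality, (7), and the accuracy of the estimates,
$$\mathbb E\,\psi(u,V)^2\le6\ell/n+4/n\le10\ell/n.$$
Lemma 9 now gives $\mathbb E\psi(U,V)\le\sqrt{10\ell/n}+23\sigma_N$. Using the accuracy of the estimates again, this time at the individual's own value $u=U$, we get
$$\mathbb E[f_U(X)-\bar f_U]\le\mathbb E\psi(U,V)+2\Delta+2/n.$$
Combine this with (5) and (8), and use $\sqrt{10\ell/n}+4\ell/n\le8\sqrt{\ell/n}$. ∎

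**Theorem 11.** *Fix any distribution $D$, target $U$, window $W$, and $p,\eta\in(0,1]$. Put $\ell=\ln(e/\eta)$, $N=\lceil n/\ell\rceil$, and*
$$\gamma=250\,\varepsilon\sqrt{\ell\Big(|W|+\frac{\ln n}{p}\Big)}+23\,\sigma_N(U\mid V_{W,p})+8\sqrt{\frac\ell n}+\frac{2m\delta}{\eta}.$$
*For every blockwise $(\varepsilon,\delta)$-DP mechanism, every analyst, and every set $F$ of transcripts with probability at least $\eta$,*
$$\mathbb E[\operatorname{Over}_U(\Pi)\mid\Pi\in F]\le\gamma.$$
*In particular, $\Pr[\operatorname{Over}_U(\Pi)>\gamma]<\eta$. When $p=1$, the term $\ln n/p$ may be omitted.*

*Proof.* Let $T=\lceil\log_2n\rceil\le3\ln n$ and $\rho=p/T$. Since $\theta\le2\varepsilon$, the parameter of Lemma 8 satisfies
$$\lambda\le12\,\varepsilon^2\ell\,(|W|+\ln n/p).$$
Hence $72\sqrt\lambda$ is at most the first term of $\gamma$. We may assume $18\sqrt\lambda\le1$, since otherwise $\gamma>1$.

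Use the notation of Lemma 10, and fix $u$ and $x$. Apply Lemma 8 to $F_u$ and put $\kappa=\tilde P(x)/\phi$. Because $\phi^{-1/(\ell+1)}\le e$, the estimate $\hat P/\phi$ of $\kappa$ has root mean square error at most $e^{3/2}\sqrt\lambda\max(1,\kappa)$. With probability at least $15/16$, therefore,
$$|\hat P/\phi-\kappa|\le18\sqrt\lambda\,\max(1,\kappa).$$

Clip $\hat P/\phi$ to $[0,2]$. On this event the result is within $36\sqrt\lambda$ of $\min(2,\kappa)$. This is immediate if $\kappa\le2$. If $\kappa>2$, it follows from $\hat P/\phi\ge2(1-18\sqrt\lambda)$. The clipped estimate is thus within
$$\Delta=36\sqrt\lambda+m\delta/\eta$$
of $f_u(x)$.

Let $\hat f_u$ be a median of the clipped estimates from $T$ independent rate-$\rho$ panels of the same record. It misses by more than $\Delta$ only if at least half of the estimates do. This has probability at most $2^T16^{-T/2}\le1/n$.

These $T$ panels can be generated from the single panel $V_{W,p}$. Their union should contain each $j\notin W$ independently with probability $p'=1-(1-\rho)^T\le p$. So we keep each $j\in J$ with probability $p'/p$, and draw its pattern of membership in the $T$ panels conditioned on being nonempty. Lemma 10 with $V=V_{W,p}$ gives the bound.

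When $p=1$, take $\rho=1$ instead, so that $\lambda=\theta^2\ell|W|$. The panel is then determined by $x$, and a single estimate is always within $\Delta$.

The tail bound follows by considering $F=\{\pi:\operatorname{Over}_U(\pi)>\gamma\}$. ∎

**Corollary 12 (Transfer theorem).** *Suppose a blockwise $(\varepsilon,\delta)$-DP mechanism is $(\alpha,\beta)$-sample accurate, and $\mathcal M_i$ answers linear queries on $(B_i,Y)$. Let $\gamma_i$ be the bound of Theorem 11 for this target, with any window $W_i$ and rate $p_i$. Then for every $c>0$, the mechanism is*
$$\big(\alpha+c+\max_i\gamma_i,\ \ \beta/c+m\eta\big)\text{-distributionally accurate on }D.$$

*Proof.* Combine posterior accuracy with Theorem 11 and a union bound over $i$. ∎

For example, suppose each block receives at most $k$ queries, $|W_i|\le w$, and $p_i=p$. Gaussian noise, followed by clipping and rounding, gives sample error $\tilde O(\sqrt k/(\varepsilon n))$. For overall failure probability $\beta'$, take $\eta=\beta'/2m$, $\delta=\eta/mn$, $c=1/n$ and $\beta=\beta'/2n$. Optimizing $\varepsilon$ gives error
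$$\tilde O\bigg(\frac{\big(k(w+1/p)\big)^{1/4}}{\sqrt n}\bigg)+23\max_i\sigma_N\big((B_i,Y)\mid V_{W_i,p}\big),\tag{9}$$
where $\tilde O$ hides logarithms of $n,m,k$ and $1/\beta'$.

## 4 Limited Independence

In this section there is no label, and we write $V_{i,p}$ for $V_{\{i\},p}$. Neither model below has a notion of distance, and in both a block may be a function of the others.

**Theorem 13.** *Suppose every $t$ of the blocks are mutually independent, where $t\le m$. For every blockwise $(\varepsilon,\delta)$-DP mechanism and every $i$, with probability at least $1-\eta$,*
$$\operatorname{Over}_{B_i}(\Pi)=O\bigg(\varepsilon\sqrt{\frac{\ell\,m\ln n}{t}}+2^{-t}+\sqrt{\frac\ell n}+\frac{m\delta}\eta\bigg),\qquad\ell=\ln(e/\eta).$$

*Proof.* Take $W=\{i\}$ and $p=t/6m$. A panel with fewer than $t$ blocks leaves the law of $B_i$ unchanged. By Lemma 7(1),
$$\sigma_N\le\Pr[|J|\ge t]\le\binom mtp^t\le(e/6)^t\le2^{-t}.$$
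Apply Theorem 11. ∎

Thus, when $t=\Omega(m)$ and $t\ge\log_2n$, re-use costs only logarithmic factors more than under full independence.

The next result assumes no exact independence. It shows that a redundancy of $o(\log N)$ per block makes the exposure $o(1)$ on almost every block, already at $p=1/2$.

**Theorem 14.** *If $\sum_jH(B_j)-H(B_1,\dots,B_m)\le\tau m$ and $N\ge2$, then*
$$\frac1m\sum_{i=1}^m\sigma_N(B_i\mid V_{i,1/2})\le\frac{4\tau}{\ln N}+\frac1{2N^{1/4}}.$$

*Proof.* For every ordering of the blocks, the entropy difference equals $\sum_iI(B_i;\text{blocks preceding }i)$. Order the blocks by independent uniform times in $[0,1]$ and average. This gives
$$\sum_i\int_0^1I(B_i;V_{i,s})\,ds\le\tau m.$$
Each integrand is nonnegative and nondecreasing, so $\sum_iI(B_i;V_{i,1/2})\le2\tau m$. Apply Lemma 7(3). ∎

## 5 Labels That Depend on Every Block

Du and Dwork handle a binary label by running one mechanism on the cases and another on the controls [3, Section 6]. To certify those mechanisms with their theorems, one needs the data model to hold conditionally on the label. A label caused by many blocks generally destroys that property. Here we constrain only the blocks.

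**Theorem 15.** *Let $i\in W$. Suppose $B_i$ is independent of $O=(B_j)_{j\notin W}$ given a variable $Z$ with $K$ values. Let $Y$ take $L$ values and have any conditional law given the blocks. For every blockwise $(\varepsilon,\delta)$-DP mechanism, with probability at least $1-\eta$,*
$$\operatorname{Over}_{(B_i,Y)}(\Pi)=O\bigg(\varepsilon\sqrt{\ell|W|}+L\sqrt{\frac{K\ell}n}+\frac{m\delta}\eta\bigg),\qquad\ell=\ln(e/\eta).$$

*Proof.* Take $p=1$, so that the panel is $V=(O,Y)$. Define
$$\nu(b)=\sum_z\Pr[B_i=b\mid Z=z],\qquad\mu_y(b)=\sum_{o:\,\Pr[o,y]>0}\Pr[o]\Pr[b\mid o,y].$$
Then $\nu$ has total mass at most $K$, and $\mu_y$ has total mass at most 1. Conditional independence gives $\Pr[b\mid o]\le\nu(b)$. Hence
$$\mathbb E\,\Pr[(B_i,Y)=(b,y)\mid V]^2=\sum_{o}\Pr[o]\Pr[b,y\mid o]\Pr[b\mid o,y]\le\nu(b)\mu_y(b).$$
By Lemma 7(2) and Cauchy–Schwarz,
$$\sigma_N\le\frac1{2\sqrt N}\sum_{y,b}\sqrt{\nu(b)\mu_y(b)}\le\frac L2\sqrt{\frac KN}.$$
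Apply Theorem 11. ∎

Independent blocks have $K=1$ and $|W|=1$, and 1-dependent blocks have $K=1$ and $|W|\le3$. A mixture of $K$ ancestral populations, each with independent blocks, is covered by letting $Z$ be the population.

The theorem also covers consecutive stretches of a hidden Markov model with $s$ states, such as the haplotype model of Li and Stephens [13]. Take $Z$ to be the first and last hidden states of the stretch, so that $K=s^2$. No mixing assumption is needed.

## 6 Lower Bounds

We first show that the dependence on $k$ and $p$ in (9) is optimal for all mechanisms, private or not. We use the following theorem of Steinke and Ullman [18]. There are constants $\alpha_0,\beta_0,c_0>0$ such that any mechanism that is $(\alpha_0,\beta_0)$-distributionally accurate for $k$ adaptive linear queries, on every distribution over a sufficiently large finite domain, needs $n\ge c_0\sqrt k$.

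**Theorem 16.** *Let $\xi\in(0,1]$ and $1/m\le p\le1$, and let the block domains be sufficiently large. Suppose a mechanism answers $k$ adaptive queries per block with $(\alpha_0,\beta_0)$-distributional accuracy whenever $\sigma_1(B_i\mid V_{i,p})\le\xi$ for all $i$. Then $n\ge c_0\sqrt{\xi k/p}$.*

*Proof.* Let $h=\lceil\xi/p\rceil\le m$. Make the first $h$ blocks copies of one draw from an arbitrary distribution, and make the rest constant. Each exposure is at most $(h-1)p\le\xi$. By spreading queries over the copies, we obtain a mechanism for $kh$ adaptive queries on an arbitrary distribution. ∎

For a sufficiently small constant $\xi$, this and (9) show that the sample complexity of the class at constant accuracy is $\tilde\Theta(\sqrt{k/p})$.

The next two results show that the main terms of Theorem 11 are needed, already for $\eta=1$. We use the fact that $\mathbb E\operatorname{Over}_U(\Pi)\ge\mathbb E[q(S)-q(D)]$ for any query $q$ on $U$ chosen from the transcript.

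**Proposition 17.** *Fix any pair $(U,V)$, any $n$, and any $\varepsilon$. On the record $(U,V,\dots,V)$, some blockwise $(\varepsilon,0)$-DP mechanism has $\mathbb E\operatorname{Over}_U(\Pi)\ge\sigma_n(U\mid V)-o(1)$ as $m\to\infty$.*

*Proof.* Apply randomized response to every copy of $V$ for every individual. With probability $1-o(1)$ the analyst recovers $V_1,\dots,V_n$. She then chooses the query attaining the distance in Definition 5. ∎

**Proposition 18.** *Let $\varepsilon\le n^{-1/2}$, let $h\ge\ln n$ be odd, and let $p=\ln n/2h$. There are a distribution, a block $U=B_i$, and a blockwise $(\varepsilon,0)$-DP mechanism with*
$$\sigma_n(U\mid V_{i,p})\le n^{-1/4}\quad\text{and}\quad\mathbb E\operatorname{Over}_U(\Pi)=\Omega\Big(\min\Big\{1,\;\varepsilon\sqrt{\ln n/p}\Big\}\Big).$$

*Proof.* The attack is a form of Freedman's paradox [7]. Let $B_1,\dots,B_h$ be independent uniform signs, and let $U=B_{h+1}=(B_1,\dots,B_h)$. For each $u$,
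$$\mathbb E\,\Pr[U=u\mid V_{h+1,p}]^2=4^{-h}(1+p)^h\le4^{-h}\sqrt n,$$
so Lemma 7(2) gives the bound on exposure.

For $j\le h$, let $\mathcal M_j$ add Laplace noise of scale $2/\varepsilon$ to its column sum and release the sign $Z_j$. Fix an individual $r$. The products of $Z_j$ with her $j$th sign are independent across $j$. Their common mean is the probability that the noise plus the other $n-1$ signs lies in $(-1,1)$.

Those $n-1$ signs sum to at most $2\sqrt n$ in absolute value with probability at least $3/4$. So the mean is at least $\frac34\cdot2\cdot\frac\varepsilon4e^{-3/2}\ge\varepsilon/12$.

The query $q(u)=\mathbf 1[\langle Z,u\rangle>0]$ has $q(D)=1/2$. Its expected sample mean is the probability that a majority of these $h$ biased signs is positive, which is $1/2+\Omega(\min\{1,\varepsilon\sqrt h\})$. ∎

Finally, the threshold $\varepsilon\approx\sqrt{t/m}$ in Theorem 13 is correct up to logarithmic factors.

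**Proposition 19.** *There is a constant $C$ with the following property. If $t\le m/2$ and $\varepsilon^2m\ge Ct\ln(mn)$, then for some $t$-wise independent distribution, some blockwise $(\varepsilon,0)$-DP mechanism has $\mathbb E\operatorname{Over}_{B_1}(\Pi)\ge1-2/n$.*

*Proof.* Take a field $\mathbb F$ of size between $\max(m,n^2)$ and twice that. Let the blocks be the values, at $m$ distinct points, of a uniformly random polynomial of degree less than $t$. Mechanism $\mathcal M_j$ publishes a uniformly random function $\chi_j:\mathbb F\to\{\pm1\}$. For each individual $r$, it also publishes an $\varepsilon$-randomized response $Z_{rj}$ to the value of $\chi_j$ on her block.

Score a candidate codeword $b$ for individual $r$ by $\sum_jZ_{rj}\chi_j(b_j)$. A term has mean $\tanh(\varepsilon/2)\ge\varepsilon/3$ if $b_j$ is correct, and mean 0 otherwise. A wrong codeword is wrong in at least $m/2$ places. By Hoeffding's inequality, it ties or beats the true codeword with probability at most $e^{-\varepsilon^2m/288}$.

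A union bound over $n|\mathbb F|^t$ pairs shows that the analyst recovers the sample with probability at least $1-1/n$. The indicator of the recovered first blocks always has population mean at most $1/n$, and has sample mean 1 when recovery succeeds. ∎

**Remark 20.** Theorem 11 needs the mechanisms for different blocks to be separate. In the last example, a mechanism that sees whole records can output, for each individual, a codeword with probability proportional to $e^{-\varepsilon d/2}$, where $d$ is its Hamming distance from her record. This is $\varepsilon$-DP under a change of one block, as in [8]. It errs with probability at most $|\mathbb F|^te^{-\varepsilon m/4}$ per individual. So it reveals the sample already at $\varepsilon=O(t\ln(mn)/m)$, which for large $m$ is far below $\sqrt{t/m}$. Thus no argument that uses only the guarantee for changing one block, group privacy included, can prove our theorem.

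## 7 Discussion

Budget re-use does not require distant attributes to be independent. It is enough that a sparse random selection of them says little about a block on the scale of $\log n$ bits. For genomic data this is a question about imputation from a sparse panel, and it can be studied without reference to any mechanism.

We have not optimized constants. For independent and 1-dependent blocks without a label, the bounds of [3] have better constants and no factor $\sqrt{\ln(e/\eta)}$ multiplying $\varepsilon$. We do not know whether that factor is needed in general. Our lower bounds show optimality over classes of distributions, and we do not claim that the panel condition is necessary for each one. The criterion in the appendix is necessary for each one, but it involves a supremum over mechanisms. An explicit criterion with the same property would be valuable.

## References

1. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
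2. P. Cuff. Distributed channel synthesis. IEEE Trans. Inf. Theory, 2013.
3. E. Du, C. Dwork. Improved generalization guarantees in restricted data models. FORC 2022. arXiv:2207.10668.
4. J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.
5. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
6. C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS 2010.
7. D. Freedman. A note on screening regression equations. The American Statistician, 1983.
8. B. Ghazi, R. Kumar, P. Manurangsi, T. Steinke. Algorithms with more granular differential privacy guarantees. arXiv:2209.04053.
9. R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. SIAM J. Discrete Math., 2014.
10. C. Jung, K. Ligett, S. Neel, A. Roth, S. Sharifi-Malvajerdi, M. Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS 2020. arXiv:1909.03577.
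11. P. Kairouz, S. Oh, P. Viswanath. The composition theorem for differential privacy. ICML 2015.
12. A. Kontorovich, M. Sadigurschi, U. Stemmer. Adaptive data analysis with correlated observations. ICML 2022.
13. N. Li, M. Stephens. Modeling linkage disequilibrium and identifying recombination hotspots using single-nucleotide polymorphism data. Genetics, 2003.
14. X. Lyu. Composition theorems for interactive differential privacy. NeurIPS 2022. arXiv:2207.09397.
15. R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.
16. Y. Polyanskiy, Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.
17. A. Samorodnitsky. On the entropy of a noisy function. IEEE Trans. Inf. Theory, 2016.
18. T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT 2015. arXiv:1410.1228.
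19. S. Vadhan, T. Wang. Concurrent composition of differential privacy. TCC 2021.
20. S. Vadhan, W. Zhang. Concurrent composition theorems for differential privacy. STOC 2023.
21. A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

## A A Two-Sided Criterion for Every Distribution

Fix $D$, $U$ and $n$. Let $\operatorname{Cen}(\varepsilon,\delta)$ be the supremum of $\mathbb E\operatorname{Over}_U(\Pi)$ over all analysts and blockwise $(\varepsilon,\delta)$-DP mechanisms. Let $\operatorname{Loc}(\varepsilon,\delta)$ be the supremum of $\sigma_n(U\mid V)$, where $V$ is the transcript of such an interaction with a *single* individual.

**Theorem 21.** *Suppose the $T$-fold adaptive composition of $(\varepsilon,\delta)$-DP mechanisms is $(\varepsilon_T,\delta_T)$-DP. Then*
$$\operatorname{Loc}(\varepsilon,\delta)\le\operatorname{Cen}(\varepsilon,\delta)\le23\operatorname{Loc}(\varepsilon_T,\delta_T)+\sqrt{\frac{2\ln(2n)}T}+\frac8{\sqrt n}.$$

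*Proof.* For the first inequality, run a single-individual interaction independently on each member of the sample. Changing one entry of a column affects only one of that block's $n$ sessions, so the result is blockwise $(\varepsilon,\delta)$-DP. Its expected overfitting is $\sigma_n(U\mid V)$.

For the second, fix a mechanism and an analyst for $n$ individuals. Given a single record $x$, repeat the following $T$ times. The analyst draws a fresh index $R$ and $n-1$ fresh records from $D$. She sends each block's mechanism the index, its column of the fresh records, and their labels. The parties then run the original interaction with $x$ in position $R$.

This is blockwise $(\varepsilon_T,\delta_T)$-DP. Its transcript $V$ contains $T$ independent draws from the law of $\Pi$ given $X_R=x$.

Apply Lemma 10 with $F$ the set of all transcripts and $\ell=1$, so that $f_u=P_{F_u}$. Let $\hat f_u$ be the fraction of the $T$ draws that lie in $F_u$. By Hoeffding's inequality we may take $\Delta=\sqrt{\ln(2n)/2T}$. ∎

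By advanced composition [6], one may take $\varepsilon_T=O(\varepsilon\sqrt{T\ln(1/\delta')}+T\varepsilon^2)$ and $\delta_T=T\delta+\delta'$. At constant accuracy $T=O(\log n)$ suffices. So, for every distribution and up to these logarithmic factors, re-use allows overfitting by a constant if and only if it does so when each individual is examined separately.
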